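# Sharp equilibrium bounds for USV swarm confrontation with free target assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unmanned surface vehicle (USV) swarm confrontation as a constrained coalition game in which each swarm chooses its target assignment together with its positions. The vessels occupy deterministic positions in a bounded region of $\mathbb R^r$, $r\ge2$, and each swarm secretly draws its assignment from a list of $K$. The interaction costs are smooth and common to the defenders of a swarm, the cost of their centroid is convex, and the problem of the intruders is strongly convex. Individual defender costs and regions may be nonconvex, and the game need not be monotone. With at least $m$ defenders and one strictly feasible supply line per swarm, an exactly feasible $\varepsilon$-Nash equilibrium (NE) is shown to exist with $\varepsilon=O(m^{-2/r}+K^{-2})$. Both terms are optimal in the worst case, already for quadratic zero-sum engagements with one-to-one assignments. In the plane, the best guaranteed error is therefore of order $1/m$, and about $\sqrt m$ assignments are necessary and sufficient to guarantee it. A single assignment can leave an error that does not decrease with $m$. For zero-sum engagements without supply lines, a best response strategy attains the bound in $O(\min\{m^{2/r},K^2\})$ rounds.

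## I. Introduction

A swarm that defends a command center must decide where to station its vessels and which vessel intercepts which intruder. The two decisions are coupled. A good station depends on the assigned target, and a good assignment depends on the stations. The intruders add a further coupling, since each of them tries to evade the vessel it expects to meet.

Coalition games treat each swarm as one player whose members share an objective [2], [3]. Yuwen, Zhou, Luan, Wen, and Huang [1] modeled USV confrontation in this way, with geographic and supply line constraints. They gave weight conditions for a unique NE and a robust distributed strategy that reaches it. Their analysis takes the assignment as given. Once a swarm may also reassign its defenders, its problem becomes nonconvex, and the equilibrium of a prescribed assignment need not survive. It then has to be determined whether stationary equilibria exist at all, even approximately.

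Assignments have been optimized together with guidance laws in pursuit and evasion games [4], [5], where the objective is the outcome of a chase. For quadratic costs, the max-min problem of the intruders considered below is the metric extrapolation problem of optimal transport [6]. These works do not bound the equilibrium error of a finite stationary deployment.

The closest general results concern approximate pure equilibria of large games. They require a small influence of each player on every other [7], [8], an aggregate of small dimension [9], or mean field coupling between teams [10]. An assignment game has none of these features. An intruder is strongly affected by its own interceptor, and the number of assignment constraints grows with the swarm. Equilibria of small support are usually obtained by sampling [11], but averaging $K$ independent assignments leaves a mean squared error of order $1/K$.

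This paper separates the two decisions. Positions are physical and are kept deterministic. Assignments can be changed without relocating any vessel and are allowed a small amount of randomness. The main contributions are as follows.

1. Under Assumptions 1–3, an $\varepsilon$-NE with $\varepsilon=O(m^{-2/r}+K^{-2})$ is constructed (Theorem 1). The game may be general-sum, and every defender may have its own nonconvex station cost and region. No logarithm is lost in the planar case.
2. A matching lower bound is proved for one-to-one assignments, for all $m\ge2$ and $K\ge1$ (Theorem 2). The rate $m^{-2/r}$ is also shown to be optimal for pure equilibria when the assignment is made after the positions are observed (Corollary 1).
3. For zero-sum engagements without supply lines, a seeking strategy is developed in which each side uses only its own costs and the announcements of its opponent. The number of rounds needed for a given tolerance is independent of the swarm size (Theorem 3).

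The main step is to order the candidate pairs of stations and targets through a single vector in $\mathbb R^r$, which controls both the displacement of a defender and the cost of exchanging its target. This adapts Minty's parametrization [12], used in optimal transport in [13]. The construction also draws on space-filling curve orderings [14], the slots of Shmoys and Tardos [15], partial alternating cycles [16], Beck–Fiala rounding [17], and the conditional gradient method [19]. A scalar counterpart of Lemma 3 appears in [18].

Section II collects the preliminaries, and Section III gives the model. Section IV proves the upper and lower bounds. Section V presents the seeking strategy, Section VI gives an example, and Section VII concludes.

*Notations.* Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\iota_1,\iota_2$ are the first two coordinate vectors. The operating region is $\mathcal D=[0,1]^r$ with $r\ge2$, and $o$ is its center. The symbol $C$ denotes constants that depend only on $r$ and on the numbers $L,\mu$ in Assumptions 2 and 3.

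## II. Preliminaries

### A. Matchings, Curves, and Convex Games

**Lemma 1.** The following statements hold.

1. [20] A doubly stochastic matrix is a convex combination of permutation matrices. A nonnegative integer matrix with all row and column sums equal to $K$ is a sum of $K$ permutation matrices.
2. [21] There are a constant $C_r$ and a surjection $\gamma:[0,1]\to[-1,3]^r$ such that $|\gamma(t)-\gamma(t')|\le C_r|t-t'|^{1/r}$.
3. [22] A game with finitely many players has an NE if the strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces and each cost is continuous and convex in the player's own strategy.

**Lemma 2.** Let $\Phi$ be differentiable and $\mu$-strongly convex on a convex subset $\mathbb Y$ of an inner product space. Let $y^*\in\mathbb Y$ and $\xi$ satisfy $\langle\xi,y-y^*\rangle\ge0$ for all $y\in\mathbb Y$. Then
$$\Phi(y^*)-\inf_{\mathbb Y}\Phi\le\frac{1}{2\mu}\|\nabla\Phi(y^*)-\xi\|^2 .$$

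*Proof.* One has $\Phi(y)-\Phi(y^*)\ge\langle\nabla\Phi(y^*)-\xi,y-y^*\rangle+\frac\mu2\|y-y^*\|^2$. Minimize the right side over the whole space. ∎

### B. Balanced Lotteries

Given positive integers $q_l$, an *assignment* is a zero-one matrix with row sums $1$ and column sums $q_l$. A *fractional assignment* is a nonnegative matrix with the same sums.

**Lemma 3.** Let $\pi$ be a fractional assignment, let $R_{jl}\in\mathbb R$, and let $\xi_{jl}\in\mathbb R^r$ satisfy $|\xi_{jl}|\le B$. For every integer $K\ge1$, there are $K$ assignments whose average $\hat\pi$ satisfies
$$\sum_{j,l}\hat\pi_{jl}R_{jl}\le\sum_{j,l}\pi_{jl}R_{jl},\qquad \Big|\sum_j(\hat\pi_{jl}-\pi_{jl})\xi_{jl}\Big|\le\frac{(2r+1)B}{K}\quad\text{for all }l .$$

*Proof.* Start from $A=K\pi$ and regard its noninteger entries as the edges of a bipartite graph. All row and column sums are integers, so each of the $V$ nonisolated vertices has degree at least $2$. Call a column heavy if its degree is at least $2r+2$. If there are $H$ heavy columns, the graph has at least $V+rH$ edges.

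While edges remain, consider perturbations of their entries that preserve all row sums, all column sums, and $\sum_jA_{jl}\xi_{jl}$ for each heavy column $l$. The row and column equations are linearly dependent, so at most $V-1+rH$ of these equations are independent. A nonzero perturbation therefore exists. Choose its sign so that $\sum A_{jl}R_{jl}$ does not increase, and move until one more entry becomes an integer. Repeat.

Each entry stays between the floor and the ceiling of its initial value. The sum $\sum_jA_{jl}\xi_{jl}$ is constant while column $l$ is heavy. Afterwards at most $2r+1$ of its entries change, each by less than $1$.

The final matrix is integral, with row sums $K$ and column sums $Kq_l$. Split column $l$ into $q_l$ nonnegative integer columns of sum $K$ and apply Lemma 1(1). ∎

## III. USV Swarm Confrontation Model

### A. Confrontation Objectives and Constraints

For a swarm $i\in\{1,2\}$, let $k=3-i$ denote its opponent. Swarm $i$ has $m_i$ defenders with stations $x_{ij}\in\Omega_{ij}$ and centroid $\bar x_i$. It has $n_i$ intruders with positions $\mathbf y_i=(y_{il})_l\in\mathbb Y_i$. The sets $\Omega_{ij}\subset\mathcal D$ are nonempty and compact. The set $\mathbb Y_i\subset\mathcal D^{n_i}$ is nonempty, compact, and convex.

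Intruder $l$ of swarm $i$ is to be engaged by $q_{il}\ge1$ opposing defenders, where $\sum_lq_{il}=m_k$. Swarm $i$ thus chooses a map $\sigma_i:[m_i]\to[n_k]$ with $|\sigma_i^{-1}(l)|=q_{kl}$, which is identified with its assignment matrix. Put $m=\min\{m_1,m_2\}$ and $q=\min_{i,l}q_{il}$.

The cost of swarm $i$ is $J_i=P_i+I_i$, where
$$P_i=\frac1{m_i}\sum_{j=1}^{m_i}\big[f_{ij}(x_{ij})+c_i(x_{ij},y_{k\sigma_i(j)})\big]+h_i(\bar x_i),\tag{1}$$
$$I_i=G_i(\mathbf y_i,\mathbf y_k,\bar x_k)+\frac1{m_k}\sum_{j=1}^{m_k}e_i(x_{kj},y_{i\sigma_k(j)}).\tag{2}$$
Here $f_{ij}$ is a station cost, $c_i$ an interception cost, and $h_i$ a centroid cost. The function $G_i$ collects the approach, formation, and avoidance costs of the intruders, and $e_i$ is their cost of being close to their interceptors. The supply line constraint is
$$g_i^\top\bar x_i+s_i(\mathbf y_i)\le0,\tag{3}$$
with $g_i\in\mathbb R^r$ and $s_i$ affine.

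Norms, gradients, and strong convexity in $\mathbf y_i$ refer to the inner product $\langle\mathbf y,\mathbf y'\rangle=m_k^{-1}\sum_lq_{il}\,y_l^\top y_l'$.

**Assumption 1.** Each swarm has admissible positions that satisfy (3) strictly.

**Assumption 2.** The functions $f_{ij}$ are continuous, the functions $c_i,h_i,e_i,G_i$ are continuously differentiable, and $h_i$ is convex. For some $L>0$:

- $|f_{ij}|\le L$;
- $\nabla_xc_i(\cdot,y)$ and $\nabla h_i$ are bounded by $L$ and $L$-Lipschitz on $\mathcal D$;
- $\nabla_ye_i(x,y)$ is $L$-Lipschitz in $x$, and $\nabla_{\mathbf y_i}G_i$ is $L$-Lipschitz in $\bar x_k$.

**Assumption 3.** For some $\mu>0$ and $\kappa\ge0$, the function $G_i$ is $(\mu+\kappa)$-strongly convex in $\mathbf y_i$, and $e_i(x,\cdot)+\frac\kappa2|\cdot|^2$ is convex for every $x$.

**Remark 1.** Suppose that the defenders of a swarm in [1] share their task weights $w_1,\dots,w_5$, and let $t$ be their command center. Up to scaling and terms that the swarm cannot affect, its position cost has the form (1)–(2), with
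$$c_i(x,y)=w_1\big|x-\tfrac{y+t}2\big|^2+w_2|x-y|^2,\qquad e_i=0 .$$
The formation cost splits into station costs and a centroid term, and $h_i$ is convex when $w_5\ge w_4$, as in the example of [1]. Assumption 3 then needs only the intruder blocks of the matrix inequality in [1]. Headings are omitted because their costs in [1] can be made zero under any assignment.

### B. Coalition Game Formulation

An action of swarm $i$ is a triple $(\mathbf x_i,\mathbf y_i,\sigma_i)$ that satisfies the above constraints. The swarms choose their actions simultaneously.

**Definition 1.** A *$K$-deployment* gives each swarm deterministic feasible positions and a probability distribution on at most $K$ assignments. It is an *$\varepsilon$-NE* if neither swarm can lower its expected cost by more than $\varepsilon$ by switching to any action.

A deviation may move all vessels and change the entire assignment at once. The case $K=1$ is that of pure strategies.

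## IV. Nash Equilibrium Analysis

The analysis starts from a relaxed game in which stations may also be random.

A *plan* $\rho_i$ consists of probability measures $\rho_{ij}$ on $\Omega_{ij}\times[n_k]$, $j\in[m_i]$, whose sum gives mass $q_{kl}$ to target $l$. Extend (1)–(3) to plans by integrating each summand against the corresponding measure and by setting $\bar x_i=m_i^{-1}\sum_j\int x\,d\rho_{ij}$. A deployment defines a pair of plans, and its expected costs equal the extended costs. By Assumption 3, $I_i$ is $\mu$-strongly convex in $\mathbf y_i$ against every opposing plan.

Given a profile $(\rho_i^*,\mathbf y_i^*)_{i=1,2}$ with centroids $\bar x_i^*$, the index $i$ is dropped when only one swarm is considered. Write
$$q_l=q_{kl},\qquad c_l(x)=c_i(x,y_{kl}^*),\qquad\varphi_l(x)=\nabla_ye_k(x,y_{kl}^*).$$
For numbers $\lambda,u_j,v_l$, define the reduced costs
$$R_j(x,l)=f_j(x)+\big(\nabla h(\bar x^*)+\lambda g\big)^\top x+c_l(x)-u_j-v_l .\tag{4}$$

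**Definition 2.** A profile with finitely supported plans that satisfies (3) is an *$\eta$-certificate* if each swarm has numbers $\lambda\ge0$, $u_j$, $v_l$ such that:

- (C1) $\lambda\,(g^\top\bar x^*+s(\mathbf y_i^*))=0$;
- (C2) $\mathbf y_i^*$ minimizes $I_i+\lambda s$ over $\mathbb Y_i$ against $(\rho_k^*,\mathbf y_k^*)$;
- (C3) $R_j\ge0$ on $\Omega_j\times[n_k]$ for all $j$, and $m_i^{-1}\sum_j\int R_j\,d\rho_j^*\le\eta$.

**Lemma 4.** Under Assumptions 1–3, a $0$-certificate exists.

*Proof.* The pairs $(\rho_i,\mathbf y_i)$ that satisfy (3) form a nonempty convex set, which is compact under weak convergence of measures. The extended cost is continuous, and it is convex in this pair. Lemma 1(3) gives an equilibrium of the relaxed game.

By Assumption 1, each swarm has a multiplier $\lambda\ge0$ for (3), with (C1). Its Lagrangian is the sum of $I_i+\lambda s$ and $P_i+\lambda g^\top\bar x$, which are minimized separately. The first gives (C2).

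The plan $\rho^*$ also minimizes the second after $h$ is linearized at $\bar x^*$. This linear problem reduces to the transportation problem with costs
$$\min_{x\in\Omega_j}\big\{f_j(x)+(\nabla h(\bar x^*)+\lambda g)^\top x+c_l(x)\big\}.\tag{5}$$
Optimal dual variables $u_j,v_l$ give (C3) with $\eta=0$.

Each $\rho_j^*$ is therefore concentrated on the compact set $\{R_j=0\}$. By Carathéodory's theorem, it can be replaced by a finitely supported measure on this set with the same mean station, the same mass on each target $l$, and the same integral of $\varphi_l$ over that target. This preserves the centroid, the quotas, and the gradient of $I_k$ at $\mathbf y_k^*$. Since $I_k$ remains convex, (C2) is preserved as well. ∎

The next lemma removes the randomness from the stations. Regard a finitely supported plan as a list of *atoms* $\alpha=(j_\alpha,x_\alpha,l_\alpha)$ with masses $\rho_\alpha>0$, and put $R_\alpha=R_{j_\alpha}(x_\alpha,l_\alpha)$.

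**Lemma 5.** Under Assumption 2, consider one swarm in an $\eta$-certificate, and suppose that $\eta=0$ or $g=0$. Put $\delta=\eta+m_i^{-2/r}$. There are stations $x_j\in\Omega_j$ and a fractional assignment $\pi$ such that
$$g^\top\bar x\le g^\top\bar x^*,\qquad\lambda g^\top(\bar x^*-\bar x)\le C/m_i,\tag{6}$$
$$\frac1{m_i}\sum_{j,l}\pi_{jl}R_j(x_j,l)+|\bar x-\bar x^*|^2\le C\delta,\tag{7}$$
$$\frac1{m_i}\sum_l\frac1{q_l}\Big|\sum_j\pi_{jl}\varphi_l(x_j)-\sum_{\beta:\,l_\beta=l}\rho_\beta\varphi_l(x_\beta)\Big|^2\le C\delta .\tag{8}$$

*Proof.* The proof has four steps.

*Step 1: An exchange inequality.* Attach to each atom the vector
$$w_\alpha=2x_\alpha-L^{-1}\nabla c_{l_\alpha}(x_\alpha)\in[-1,3]^r .$$
For $\alpha=(j,x,l)$ and $\beta=(j',x',l')$, definition (4) and Assumption 2 give
$$\begin{aligned}R_j(x,l')+R_{j'}(x',l)-R_\alpha-R_\beta&=c_{l'}(x)-c_{l'}(x')+c_l(x')-c_l(x)\\&\le(\nabla c_{l'}(x')-\nabla c_l(x))^\top(x-x')+L|x-x'|^2\\&=L(w_\alpha-w_\beta)^\top(x-x')-L|x-x'|^2 .\end{aligned}$$
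Since $R_{j'}(x',l)\ge0$, Young's inequality yields
$$R_j(x,l')+\frac L2|x-x'|^2\le R_\alpha+R_\beta+\frac L2|w_\alpha-w_\beta|^2 .\tag{9}$$

*Step 2: Slots.* Choose $t_\alpha$ with $\gamma(t_\alpha)=w_\alpha$, and sort the atoms by $t_\alpha$. Cut the list into $m_i$ consecutive *slots* of mass $1$, splitting an atom into two copies when a cut falls inside it.

Let $\ell_S$ be the length of the parameter interval spanned by slot $S$, and let $d_S$ be the diameter of its vectors $w_\alpha$. Then $\sum_S\ell_S\le1$. Since $2/r\le1$, Jensen's inequality gives
$$\sum_Sd_S^2\le C_r^2\sum_S\ell_S^{2/r}\le C_r^2\,m_i^{1-2/r}.\tag{10}$$

*Step 3: One atom for each defender.* A *transversal* is a set of atoms that contains exactly one atom of each defender and exactly one of each slot. The masses shared by defenders and slots form a doubly stochastic matrix. Draw a permutation according to Lemma 1(1), and for each matched pair draw one of its atoms in proportion to mass. The resulting random transversal contains $\alpha$ with probability $\rho_\alpha$.

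If $g=0$, select a transversal with $\sum R_\alpha\le m_i\eta$. Then (6) is trivial.

Otherwise $\eta=0$, so all $R_\alpha$ vanish. There are transversals $\mathcal T^-$ and $\mathcal T^+$ for which $g^\top\bar x$ is, respectively, at most and at least $g^\top\bar x^*$. Pass from $\mathcal T^-$ to $\mathcal T^+$ by switching one defender at a time. After a defender enters its new slot, switch next the defender that held this slot in $\mathcal T^-$. If that defender has already been switched, continue with any remaining one. At every stage, at most one slot is empty and at most one is occupied twice.

Select the last stage at which $g^\top\bar x\le g^\top\bar x^*$. If it is $\mathcal T^+$, equality holds and (6) follows. Otherwise the next switch moves some defender $j$ from $(x,l)$ to $(x',l')$, and
$$g^\top(\bar x^*-\bar x)\le g^\top(x'-x)/m_i .$$
The relation $0=R_j(x',l')\le R_j(x,l')$ gives $\lambda g^\top(x'-x)\le2L+2L\sqrt r$. This proves (6).

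In both cases, let $\alpha(j)$ be the selected atom of defender $j$ and let $x_j$ be its station. Then $\sum_jR_{\alpha(j)}\le m_i\eta$.

*Step 4: The fractional assignment.* Let $S(j)$ be the slot of $\alpha(j)$. If a slot is occupied twice, give the empty slot to one of its two occupants instead. Now $j\mapsto S(j)$ is a bijection. Define
$$\pi_{jl}=\sum_{\beta\in S(j):\,l_\beta=l}\rho_\beta .$$
The row sums are $1$ and the column sums are $q_l$.

Apply (9) to $\alpha(j)$ and each $\beta\in S(j)$. The possible exceptional defender has $|w_{\alpha(j)}-w_\beta|^2\le16r$. By (10) and $m_i^{-1}\le m_i^{-2/r}$,
$$\frac1{m_i}\sum_j\sum_{\beta\in S(j)}\rho_\beta\Big[R_j(x_j,l_\beta)+\frac L2|x_j-x_\beta|^2\Big]\le2\eta+\frac{L}{2m_i}\Big(\sum_Sd_S^2+16r\Big)\le C\delta .\tag{11}$$
This gives (7), because $\bar x-\bar x^*$ is the corresponding average of $x_j-x_\beta$. By the Cauchy–Schwarz inequality, the $l$-th squared norm in (8) is at most
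$$q_lL^2\sum_j\sum_{\beta\in S(j):\,l_\beta=l}\rho_\beta|x_j-x_\beta|^2 .$$
Hence (11) gives (8) as well. ∎

**Theorem 1.** Under Assumptions 1–3, for every $K\ge1$ there is a $K$-deployment that is an $\varepsilon$-NE with
$$\varepsilon\le C\big(m^{-2/r}+(qK)^{-2}\big).\tag{12}$$
Each swarm draws uniformly from a list of $K$ assignments. If $g_1=g_2=0$, such a deployment can be constructed from any $\eta$-certificate, with $C\eta$ added to the bound.

*Proof.* Take the certificate of Lemma 4 or the given one, and put $\omega=\eta+m^{-2/r}+(qK)^{-2}$. For each swarm, apply Lemma 5, and then apply Lemma 3 with
$$R_{jl}=R_j(x_j,l),\qquad\xi_{jl}=\varphi_l(x_j)-\varphi_l(o).$$
Keep the intruders at $\mathbf y_i^*$. By (6), the resulting deployment satisfies (3).

Fix swarm $i$. Let $\hat I$ be its expected intruder cost against the opposing deployment, and let $I^*$ be this cost against the opposing part of the certificate. The $l$-th block of the gradient of the last term in (2) is $q_{il}^{-1}$ times the total of $\nabla_ye_i$ over the mass assigned to intruder $l$.

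Apply (7), (8), and Lemma 3 to the defenders of swarm $k$. The constants subtracted in $\xi_{jl}$ cancel because column sums are preserved. With Assumption 2, this gives
$$\|\nabla\hat I(\mathbf y_i^*)-\nabla I^*(\mathbf y_i^*)\|^2\le C(\eta+m^{-2/r})+\frac C{m_k}\sum_l\frac1{q_{il}K^2}\le C\omega,$$
where $\sum_lq_{il}^{-1}\le m_k/q^2$ was used. By (C2) and Lemma 2,
$$\hat I(\mathbf y')+\lambda s(\mathbf y')\ge\hat I(\mathbf y_i^*)+\lambda s(\mathbf y_i^*)-C\omega\qquad\text{for all }\mathbf y'\in\mathbb Y_i.\tag{13}$$

For the defenders, put
$$U=h(\bar x^*)-\nabla h(\bar x^*)^\top\bar x^*+\frac1{m_i}\Big(\sum_ju_j+\sum_lq_lv_l\Big).$$
For any stations $\mathbf x'$ and assignment $\sigma'$, definition (4) gives
$$P_i(\mathbf x',\sigma')+\lambda g^\top\bar x'=U+\frac1{m_i}\sum_jR_j(x_j',\sigma'(j))+\big[h(\bar x')-h(\bar x^*)-\nabla h(\bar x^*)^\top(\bar x'-\bar x^*)\big].\tag{14}$$
The bracket lies between $0$ and $\frac L2|\bar x'-\bar x^*|^2$. Thus (14) is always at least $U$. By (7) and Lemma 3, its expectation at the constructed deployment is at most $U+C\omega$.

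Let $T=U+\hat I(\mathbf y_i^*)+\lambda s(\mathbf y_i^*)$. Every feasible deviation satisfies $\lambda(g^\top\bar x'+s(\mathbf y'))\le0$. By (13) and (14), its expected cost is therefore at least $T-C\omega$.

The expected cost of the deployment is at most
$$T+C\omega-\lambda\big(g^\top\bar x+s(\mathbf y_i^*)\big)=T+C\omega+\lambda g^\top(\bar x^*-\bar x),$$
where (C1) was used. The last term is at most $C/m_i\le C\omega$ by (6). Comparing the two costs proves the theorem. ∎

The next result shows that neither term can be improved, even with nonuniform lotteries and the simplest costs.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. For all $r\ge2$, $m\ge2$, and $K\ge1$, there is a game with $m$ vessels in each formation and unit quotas in which every $K$-deployment that is an $\varepsilon$-NE has
$$\varepsilon\ge c_0\big(m^{-2/r}+K^{-2}\big).$$
The game consists of two quadratic zero-sum engagements, has no constraints other than $\mathcal D$, and satisfies Assumptions 1–3 with $L=r$ and $\mu=1$.

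*Proof.* Given posts $a_j$ and aim points $b_l$ in $\mathcal D$, both swarms use
$$f_j(x)=\tfrac12|x-a_j|^2,\quad c=-e=\tfrac12|x-y|^2,\quad G=\frac1m\sum_l|y_l-b_l|^2,$$
with $h=0$, $g=0$, and $s=-1$. The two engagements are independent, and it suffices to consider one. In it, the defenders minimize and the intruders maximize
$$\mathcal L(\mathbf x,\pi,\mathbf y)=\frac1m\sum_{j,l}\pi_{jl}B_j(x_j,y_l)-\frac1m\sum_l|y_l-b_l|^2,\tag{15}$$
where $\pi$ is the mean assignment and
$$B_j(x,y)=\tfrac12|x-a_j|^2+\tfrac12|x-y|^2=\Big|x-\frac{a_j+y}2\Big|^2+\tfrac14|a_j-y|^2 .$$

*Step 1: A general estimate.* Take reference points $y_l^0\in[\frac14,\frac34]^r$ and a doubly stochastic matrix $\pi^0$ supported on pairs at the minimal distance $d_0=\min_{j,l}|a_j-y_l^0|$. Define
$$z_l^0=\sum_j\pi_{jl}^0\,\frac{a_j+y_l^0}2,\qquad b_l=\frac{y_l^0+z_l^0}2,\qquad V_0=\frac{d_0^2}4-\frac1m\sum_l|y_l^0-b_l|^2 .$$
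For any $(\mathbf x,\pi)$, put $z_l=\sum_j\pi_{jl}x_j$. Expanding (15) gives
$$\mathcal L(\mathbf x,\pi,\mathbf y^0+\mathbf d)=\mathcal L(\mathbf x,\pi,\mathbf y^0)+\langle\mathbf z^0-\mathbf z,\mathbf d\rangle-\tfrac12\|\mathbf d\|^2 .\tag{16}$$

Draw $\sigma$ with mean $\pi^0$, and station defender $j$ at $(a_j+y^0_{\sigma(j)})/2$. By (16), the expected value of $\mathcal L$ is at most $V_0$ for every $\mathbf y$. The defenders thus always have a reply of value at most $V_0$, so an $\varepsilon$-NE satisfies
$$\max_{\mathbf y}\mathcal L(\mathbf x,\pi,\mathbf y)\le V_0+2\varepsilon.\tag{17}$$
The choice $\mathbf d=(\mathbf z^0-\mathbf z)/4$ keeps the intruders in $\mathcal D$. Consequently,
$$2\varepsilon\ge\frac1m\sum_lE_l,\qquad E_l=\sum_j\pi_{jl}\Big[B_j(x_j,y_l^0)-\frac{d_0^2}4\Big]+\frac15|z_l-z_l^0|^2 .\tag{18}$$
Every term of $E_l$ is nonnegative.

*Step 2: The term $m^{-2/r}$.* Divide $[\frac14,\frac34]^r$ into $\lceil m^{1/r}\rceil^r$ equal cubes of side $4\tau$, so that $\tau\ge m^{-1/r}/16$. In each of $\lfloor m/2\rfloor$ cubes, with center $o'$, place two posts $a_\pm=o'\pm\tau\iota_1$ and two reference points $o'\pm\tau\iota_2$. Let $\pi^0=\frac12$ on these four pairs. If $m$ is odd, place only the post $o'+\tau\iota_1$ and the reference point $o'+\tau\iota_2$ in one further cube, with $\pi^0=1$. Then $d_0^2=2\tau^2$.

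If $a_j$ and $y_l^0$ lie in different cubes, their distance is at least $2\tau$, so $B_j(x,y_l^0)\ge\tau^2$. Hence
$$B_j(x,y_l^0)-\frac{\tau^2}2\ge\frac12B_j(x,y_l^0)\ge\max\Big\{\frac{\tau^2}2,\frac{|x-y_l^0|^2}4\Big\}.$$

Suppose that the two intruders of a full cube have $\sum E_l\le\theta\tau^2$, where $\theta=10^{-3}$. For each of them, the defenders from other cubes carry mass at most $2\theta$. The Cauchy–Schwarz inequality gives
$$\sum_{j\text{ outside}}\pi_{jl}|x_j-y_l^0|\le\sqrt8\,\theta\tau,\qquad\sum_{j=\pm}\pi_{jl}\Big|x_j-\frac{a_j+y_l^0}2\Big|\le\sqrt\theta\,\tau .$$
Moreover, $|z_l-z_l^0|\le\sqrt{5\theta}\,\tau$, and the first coordinate of $z_l^0-y_l^0$ is zero. Taking the first coordinate of $z_l-y_l^0$ yields
$$\tfrac12|\pi_{+l}-\pi_{-l}|\le\sqrt8\,\theta+\sqrt\theta+\sqrt{5\theta}<0.11 .$$
Since $\pi_{+l}+\pi_{-l}\ge1-2\theta$, all four entries in the cube exceed $\frac13$.

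The two midpoints $(a_++y_l^0)/2$ are at distance $\tau$. The defender with post $a_+$ therefore contributes at least $\tau^2/6$ to $\sum E_l$, a contradiction. Thus every full cube contributes more than $\theta\tau^2$, and (18) gives $2\varepsilon\ge\theta\tau^2/3$.

*Step 3: The term $K^{-2}$.* Suppose that $K\le m/2$, and put $p=\lfloor m/(2K)\rfloor/m\ge1/(4K)$. Place $pm$ posts at $o+\iota_1/2$ and the others at $o-\iota_1/2$. Let $y_l^0=o$ and $\pi^0_{jl}=1/m$ for all $j,l$, and write $x_j^0=(a_j+o)/2$.

Under $K$ assignments, the first group of defenders meets at most $Kpm\le m/2$ intruders. Every other intruder has $|\sum_j\pi_{jl}x_j^0-z_l^0|=p/2$. By Jensen's inequality, such an intruder satisfies
$$E_l\ge\Big|z_l-\sum_j\pi_{jl}x_j^0\Big|^2+\frac15|z_l-z_l^0|^2\ge\frac16\Big(\frac p2\Big)^2 .$$
Thus $2\varepsilon\ge p^2/48$.

If $K>m/2$, then $K^{-2}\le4m^{-2/r}$ and Step 2 suffices. Otherwise, use whichever of the two games gives the larger bound. ∎

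The results also cover defenders who observe the intruders before assigning targets. Suppose that $e_i=-\vartheta c_k$ for some $\vartheta\ge0$, and put
$$W_i(\mathbf x_i,\mathbf y_k)=\min_\sigma\frac1{m_i}\sum_jc_i(x_{ij},y_{k\sigma(j)}).$$
The *transport game* has positions as its only actions. The interception term in (1) is replaced by $W_i$, and the last term in (2) by $-\vartheta W_k$. For $c_i=|x-y|^2$, $W_i$ is a squared Wasserstein distance.

**Corollary 1.** Under Assumptions 1–3, the transport game has a pure $\varepsilon$-NE with $\varepsilon\le C(1+\vartheta)m^{-2/r}$. For $\vartheta=1$, this order in $m$ is optimal in the worst case.

*Proof.* Take the deployment of Theorem 1 with $K=m$, and let $\varepsilon'$ be its error. The transport cost of any deviation of swarm $i$ is at least its expected cost, with its best assignment, against the lottery of swarm $k$.

At the deployment, the expected interception cost of swarm $k$ exceeds $W_k$ by at most $\varepsilon'$, since that swarm could change its assignment alone. The transport cost of swarm $i$ therefore exceeds its expected cost by at most $\vartheta\varepsilon'$. Hence the positions form a $(1+\vartheta)\varepsilon'$-NE.

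Conversely, consider the game in Step 2 of the proof of Theorem 2. A pure $\varepsilon$-NE of its transport version satisfies $\max_{\mathbf y}\min_\pi\mathcal L(\mathbf x,\pi,\mathbf y)\le V_0+2\varepsilon$. The function $\mathcal L$ is affine in $\pi$ and concave in $\mathbf y$, so the minimax theorem gives a doubly stochastic $\pi$ that satisfies (17). Steps 1 and 2 then apply unchanged. ∎

**Remark 2.** Convexity of the intruders' problem cannot be dropped. Take unit quotas, no constraints other than $\mathcal D$, $f_j=h=0$, $c=-e=\frac12|x-y|^2$, and $G=\frac{1-\theta}{2m}\sum_l|y_l-o|^2$ with any $\theta\in(0,1)$. The defenders can hold the zero-sum payoff at or below $0$ by moving onto the intruders. The intruders can obtain at least $\theta r/8$ by moving to corners with $(y_l-o)^\top(z_l-o)\le0$. Hence $\varepsilon\ge\theta r/16$ for all $m$ and $K$.

## V. Equilibrium Seeking Strategy

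Lemma 4 relies on a fixed point theorem. This section replaces it by an iteration when the engagements are zero-sum.

**Assumption 4.** For both swarms, $e_i=-c_k$, the function $G_i$ depends only on $\mathbf y_i$, and (3) is vacuous, with $g_i=0$ and $s_i=-1$.

### A. Strategy Design

The two engagements are now independent. In each of them, the defenders start from any stations and assignment, regarded as a plan $\rho$. Fix a tolerance $\eta>0$ and put $M=4Lr+L^2r/\mu$. Each round consists of the following steps.

1. The intruders announce their best response $\mathbf y$ to $\rho$.
2. Each defender evaluates (5) for every target, at the current $\mathbf y$ and centroid and with $\lambda=0$. The swarm solves the resulting transportation problem. This gives dual variables $u_j,v_l$ and an optimal assignment with stations, regarded as a plan $\rho'$.
3. The swarm computes $\Gamma=m_i^{-1}\sum_j\int R_j\,d\rho_j$. If $\Gamma>\eta$, it replaces $\rho$ by $\rho+(\Gamma/M)(\rho'-\rho)$. Otherwise it stops and applies the constructions of Lemmas 5 and 3, while the intruders keep $\mathbf y$.

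Since $\varphi_l=-\nabla_yc_i(\cdot,y_l)$, the defenders never need the cost $G_k$ of their opponent.

### B. Convergence Analysis

**Theorem 3.** Under Assumptions 2–4, the strategy stops after at most $5M/\eta+1$ updates in each engagement. Its output is a $K$-deployment that is an $\varepsilon$-NE with $\varepsilon\le C(\eta+m^{-2/r}+(qK)^{-2})$.

*Proof.* Put $\mathcal L(\rho,\mathbf y)=P_i(\rho,\mathbf y)-G_k(\mathbf y)$ and $\Psi(\rho)=\max_{\mathbf y}\mathcal L(\rho,\mathbf y)$. The announced $\mathbf y$ attains this maximum.

The number $\Gamma$ is the difference between the linearized costs of $\rho$ and $\rho'$. Both plans meet the same quotas, so $0\le\Gamma\le2L+2L\sqrt r\le M$. The update is therefore a plan. By convexity of $h$, every plan $\tilde\rho$ satisfies
$$\Psi(\tilde\rho)\ge\mathcal L(\tilde\rho,\mathbf y)\ge\Psi(\rho)-\Gamma .$$
Hence the excess $\Delta=\Psi(\rho)-\inf\Psi$ is at most $\Gamma$.

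Let $\rho^+=\rho+\theta(\rho'-\rho)$ with $\theta=\Gamma/M$. Smoothness of $h$ gives
$$\mathcal L(\rho^+,\mathbf y)\le\Psi(\rho)-\theta\Gamma+\tfrac12Lr\theta^2 .$$
The gradient of the intruders' cost at $\mathbf y$ changes by at most $\theta L\sqrt r$ in norm. By Lemma 2,
$$\Psi(\rho^+)\le\mathcal L(\rho^+,\mathbf y)+\frac{L^2r\theta^2}{2\mu}\le\Psi(\rho)-\frac{\Gamma^2}{2M}.$$

It follows that $\Delta_{t+1}\le\Delta_t-\Delta_t^2/(2M)$, and thus $\Delta_t\le2M/t$ after $t$ updates. After $\lceil M/\eta\rceil$ updates, the excess is at most $2\eta$. Each further update lowers it by more than $\eta^2/(2M)$, so at most $4M/\eta$ more can occur.

At termination, the plans are finitely supported and satisfy (C1)–(C3) with $\lambda=0$. Theorem 1 completes the proof. ∎

**Remark 3.** The choice $\eta=m^{-2/r}+K^{-2}$ gives an error $O(m^{-2/r}+K^{-2})$ in $O(\min\{m^{2/r},K^2\})$ rounds. The output positions are constant and can serve as references for the adaptive tracking law of [1]. The strategy assumes exact solutions of its subproblems and coordination within each swarm. It is not restricted to neighbor communication.

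## VI. Numerical Example

The following planar engagement can be evaluated in closed form. Use the costs (15) with an even number $m$ of posts, equally spaced on a circle of radius $\varrho\le\frac12$ around the command center $o$. All intruders aim at $o$. This is the setting of Step 1 in the proof of Theorem 2, with $y_l^0=b_l=o$, $\pi^0_{jl}=1/m$, and $V_0=\varrho^2/4$.

For each prescribed assignment, $\mathcal L$ is strongly convex in $\mathbf x$ and strongly concave in $\mathbf y$, so it has a unique saddle point. However, an intruder that knows its interceptor $j$ can move to $o-(a_j-o)/3$. Whatever the station of that interceptor, the pair then contributes at least
$$\frac14\Big(\frac{4\varrho}3\Big)^2-\frac{\varrho^2}9=\frac{\varrho^2}3 .$$
By (17), every $1$-deployment has $\varepsilon\ge\varrho^2/24$, for every $m$.

Now station each defender at $(a_j+o)/2$, and let one fair coin decide whether every intruder $l$ is engaged by defender $l$ or by the antipodal defender. Then $z_l=o$, and (16) shows that the best response of every intruder is $o$. Against these positions, the stations and both assignments are optimal. This $2$-deployment is an exact NE. One secret bit for the whole swarm lowers the worst-case expected cost from at least $\varrho^2/3$ to $\varrho^2/4$.

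## VII. Conclusion

This paper made the target assignment part of the action of each swarm in USV confrontation. Under Assumptions 1–3, the worst-case equilibrium error of deterministic positions with $K$ one-to-one assignments was shown to be of order $m^{-2/r}+K^{-2}$. The first term is the cost of deterministic stations, and the second is the cost of a predictable assignment. For zero-sum engagements without supply lines, a best response strategy attains this order. Open questions include the borderline case $\mu=0$, the optimal rate for quotas larger than one, and an implementation that uses only neighbor communication.
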